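\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\ms}{\mathscr}
\newcommand{\msf}{\mathsf}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\dist}{dist}

\title{The Query Complexity of Approximate Polynomials\\ on the Hypercube}
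\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\ms{F}_{n,d}(t)$ consist of the functions $f:\{-1,1\}^n\to[-1,1]$ with Fourier weight at most $t$ above degree $d$. Eskenazis, Ivanisvili and Streck showed that $O(\log n)$ random examples suffice to learn this class with squared error $\eta\geq Cd^2\log d/\log(1/t)$, and asked how far this condition can be relaxed. We first prove polynomial lower bounds which hold even for adaptive queries with exact answers. We then show that these bounds are essentially attained by random examples. For small $\eta>t$, the query complexity is $n^{\lfloor d/D\rfloor}+\log n$, where $D$ equals $\sqrt{2\eta\log(1/t)}$ up to a factor $1+o(1)$ and rounding. In particular, as $t\to0$, the exponent $d$ of the Low-Degree Algorithm is optimal precisely up to $\eta\sim 1/(2\log(1/t))$, and for odd $d$ logarithmic learning begins precisely at $\eta\sim d^2/(2\log(1/t))$. For Boolean functions the exponent is of order $dt^2/\eta^2$. The upper bound for $\ms{F}_{n,d}(t)$ rests on a higher-order version of the junta theorem of Dinur, Friedgut, Kindler and O'Donnell, with a sharp constant and with bounds that are polynomial in $1/t$ for fixed degree.
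\end{abstract}

\section{Introduction}

We expand functions $f:\{-1,1\}^n\to\R$ as $f=\sum_{S\subseteq[n]}\hat f(S)w_S$, where $[n]=\{1,\ldots,n\}$ and $w_S(x)=\prod_{i\in S}x_i$. This paper concerns \emph{approximate polynomials}, that is, functions satisfying
\begin{equation}\label{eq:tail}
\sum_{|S|>d}\hat f(S)^2\leq t.
\end{equation}
Following \cite{EIS23}, we write $\ms{F}_{n,d}(t)$ for the class of $[-1,1]$-valued functions with this property, and $\ms{B}_{n,d}(t)$ for the subclass of $\{-1,1\}$-valued ones. Throughout, $c,C>0$ are universal constants whose values may change from line to line, logarithms are natural, and $g$ is a standard Gaussian variable.

\subsection{Learning approximate polynomials}

An algorithm learns a class $\ms{F}$ with accuracy $\eta$ and confidence $1-\delta$ if, for each $f\in\ms{F}$, it outputs a function $h$ with $\|f-h\|_2^2\leq\eta$ with probability at least $1-\delta$. We denote by $\msf{Q}_r(\ms{F},\eta,\delta)$ the least number of values of $f$ needed for this when the points are independent and uniform. We denote by $\msf{Q}_a(\ms{F},\eta,\delta)$ the corresponding number for randomized algorithms which choose their points adaptively. The values are exact in both models, and clearly $\msf{Q}_a\leq\msf{Q}_r$.

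The Low-Degree Algorithm of Linial, Mansour and Nisan \cite{LMN93} learns $\ms{F}_{n,d}(t)$ with any accuracy $\eta>t$ from roughly $n^d$ examples. For $t=0$, Eskenazis and Ivanisvili \cite{EI22} reduced this to $O_{d,\eta,\delta}(\log n)$ by means of the Bohnenblust--Hille inequality, whose constants are now known to grow polynomially in $d$ \cite{Iva26,STV26}. That inequality requires $f$ to be an exact polynomial. For $t>0$, Eskenazis, Ivanisvili and Streck \cite[Corollaries~5 and~6]{EIS23} used the junta theorems of \cite{DFKO07,Bou02} to obtain logarithmic bounds when
\begin{equation}\label{eq:EIS}
\eta\geq \frac{Cd^2\log d}{\log(1/t)}\quad\text{for }\ms{F}_{n,d}(t),\qquad\qquad \eta\geq t^{1+o(1)}d^{\frac12+o(1)}\quad\text{for }\ms{B}_{n,d}(t).
\end{equation}
They noted that \cite{OZ16,KO12} allow one to drop the factor $\log d$ and the $o(1)$ terms, at a price in the implicit constants. They also asked whether the dependence on $d$ in the first condition can be sharpened, and whether the second result extends to weaker concentration. Outside the range \eqref{eq:EIS}, we know of no earlier improvement of the exponent $d$. In the other direction, \cite[Remark~16]{EIS23} gives a lower bound $\Omega(n)$ for constant $\eta$ and $t$ of order $d^{-1/2}$.

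Our main result describes what happens between $\log n$ and $n^d$.

\begin{theorem}\label{thm:bounded}
For every $\theta\in(0,1)$ there exists $\eta_0>0$ with the following property. Fix $d\in\N$, $0<t<\eta\leq\eta_0$ and $\delta\in(0,\frac12]$, and put
\[
s\eqdef\sqrt{2\eta\log(1/t)}.
\]
Let $D_-=\lceil(1-\theta)s\rceil$ and let $D_+$ be the least odd integer with $D_+\geq(1+\theta)s$. Then, as $n\to\infty$,
\[
\Omega\big(n^{\lfloor d/D_+\rfloor}+\log n\big)\leq\msf{Q}_a(\ms{F}_{n,d}(t),\eta,\delta)\leq\msf{Q}_r(\ms{F}_{n,d}(t),\eta,\delta)\leq O\big(n^{\lfloor d/D_-\rfloor}+\log n\big),
\]
where the implicit constants do not depend on $n$.
\end{theorem}

Note that $\eta_0$ does not depend on $d$. To read the theorem, fix $d$ and $s$, take $t$ small enough and let $\eta=s^2/(2\log(1/t))$. Both query complexities then behave as follows.
\begin{itemize}
\item For $s<1$ they are $\Theta(n^d)$, while for $s>1$ they are $O(n^{\lfloor d/2\rfloor}+\log n)$. Thus a tail which is exponentially small in $1/\eta$ already cancels the entire gain of \cite{EI22} over \cite{LMN93}.
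\item For $D-1<s<D$ with $D$ odd, they are $\Theta(n^{\lfloor d/D\rfloor}+\log n)$.
\item For $s>d$ they are $\Theta(\log n)$. They are $\Omega(n)$ for $s<d$ if $d$ is odd, and for $s<d-1$ if $d$ is even.
\end{itemize}
The last item answers the first question of \cite{EIS23}: the numerator $Cd^2\log d$ in \eqref{eq:EIS} can be lowered to $(\frac12+o(1))d^2$ and, when $d$ is odd or tends to infinity, no further. For $D-1<s<D$ with $D$ even, we only place the exponent between $\lfloor d/(D+1)\rfloor$ and $\lfloor d/D\rfloor$.

For Boolean functions the exponent depends polynomially on $t$.

\begin{theorem}\label{thm:boolean}
Fix $d\in\N$, $\delta\in(0,\frac12]$ and $0<t<\eta\leq\frac14$ with $\eta\geq2^{-d/2}$. Then, as $n\to\infty$,
\[
\Omega\big(n^{\lfloor cdt^2/\eta^2\rfloor}+\log n\big)\leq\msf{Q}_a(\ms{B}_{n,d}(t),\eta,\delta)\leq\msf{Q}_r(\ms{B}_{n,d}(t),\eta,\delta)\leq O\big(n^{\lfloor Cdt^2/\eta^2\rfloor}+\log n\big).
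\]
\end{theorem}

Hence, throughout this range, logarithmic learning requires $\eta=\Omega(t\sqrt d)$, and accuracy $O(t)$ costs $n^{\Omega(d)}$ queries. Some lower bound on $\eta$ in terms of $d$ is necessary here. Indeed, for fixed $d$ and $t\to0$, the members of $\ms{B}_{n,d}(t)$ are within squared distance $(1+o(1))t$ of juntas by a theorem of Kindler and Safra \cite{KS02}.

\subsection{Random polynomials and learning lower bounds}

The lower bounds above follow from estimates which hold in every dimension.

\begin{theorem}\label{thm:lower}
Let $1\leq k\leq d\leq n$, $t\in(0,1)$ and $\delta\in(0,\frac12]$. Suppose that $D\leq d/k$ is an odd positive integer such that $\omega\eqdef D/\sqrt{2\log(16/t)}\leq\frac12$. If $\e\in(0,1)$ and $\eta\leq(1-\e)\omega^2(1-3\omega^2)$, then
\begin{equation}\label{eq:lowF}
\msf{Q}_a(\ms{F}_{n,d}(t),\eta,\delta)\geq\frac{c\e^2}{D^2\log(2/(\e t))}\binom nk-2.
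\end{equation}
If instead $\max\{t,2^{-d/2}\}\leq\eta\leq\frac14$ and $k\leq cdt^2/\eta^2$, then
\begin{equation}\label{eq:lowB}
\msf{Q}_a(\ms{B}_{n,d}(t),\eta,\delta)\geq c\binom{\lceil n/2\rceil}{k}-2.
\end{equation}
\end{theorem}

The examples that show the sharpness of the junta theorems of \cite{DFKO07} and \cite{Bou02} are, respectively, a truncated Chebyshev polynomial and the sign of a linear form. We use the same outer functions, but replace the linear form by a random polynomial of degree $k$. This divides the degree available to the outer function by $k$, and in return hides $\binom nk$ parameters.

\subsection{Metric entropy and learning upper bounds}

Most of our work goes into showing that no essentially harder examples exist. Put
\[
\varphi(y)\eqdef(|y|-1)_+^2\qquad\text{and}\qquad\Psi(a)\eqdef\E\varphi(\sqrt a\,g),\quad a\geq0.
\]
Since $\Psi'(a)=\PP\{|g|>a^{-1/2}\}$, the function $\Psi$ is a convex increasing bijection of $[0,\infty)$, and $\log\Psi(a)\sim-1/(2a)$ as $a\to0$. Its inverse $\vv\eqdef\Psi^{-1}$ is therefore concave and increasing, with
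\begin{equation}\label{eq:v}
\vv(t)=\frac{1+o(1)}{2\log(1/t)}\qquad\text{as }t\to0.
\end{equation}
Let $\msf{H}(\ms{F},\eta)$ be the logarithm of the least number of $L_2$-balls of radius $\sqrt\eta$, with arbitrary centers, that cover $\ms{F}$.

\begin{theorem}\label{thm:entropy}
For $1\leq k\leq d\leq n$ and $t,\e\in(0,1)$, we have
\begin{equation}\label{eq:entF}
\msf{H}\big(\ms{F}_{n,d}(t),\ t+\lfloor d/k\rfloor^2\,\vv(t+\e)+\e\big)\leq(2/\e)^{(Cd)^d}\big(n^{k-1}+\log n\big)
\end{equation}
and
\begin{equation}\label{eq:entB}
\msf{H}\big(\ms{B}_{n,d}(t),\ Ct\sqrt{d/k}\big)\leq2^{Cd^2}t^{-Cd}\big(n^{k-1}+\log n\big).
\end{equation}
\end{theorem}

Covers yield learning algorithms in a standard way: truncate the centers to $[-1,1]$ and output the one with the least empirical squared error. By Hoeffding's inequality and a union bound, every class of $[-1,1]$-valued functions satisfies
\begin{equation}\label{eq:erm}
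\msf{Q}_r(\ms{F},\eta+\e,\delta)\leq C\e^{-2}\big(\msf{H}(\ms{F},\eta)+\log(2/\delta)\big).
\end{equation}
For instance, a net in the $L_2$ unit ball of the polynomials of degree at most $d$ gives $\msf{Q}_r(\ms{F}_{n,d}(t),\eta,\delta)=O(n^d)$ for each $\eta>t$.

\begin{proof}[Proof of Theorems \ref{thm:bounded} and \ref{thm:boolean}]
The bounds $\Omega(\log n)$ are explained after Lemma \ref{lem:count}. For the rest of the lower bound in Theorem \ref{thm:bounded}, we may assume $k=\lfloor d/D_+\rfloor\geq1$. Take $D=D_+$ and $\e=\theta/2$ in Theorem \ref{thm:lower}. Since $(1+\theta)s\leq D_+\leq2s+2$,
\[
(1+\theta)^2\eta\,\frac{\log(1/t)}{\log(16/t)}\leq\omega^2\leq8\eta+\frac4{\log(1/t)}.
\]
The hypotheses of \eqref{eq:lowF} therefore hold once $\eta_0$ is small in terms of $\theta$.

For the upper bound we may assume $D_-\geq2$. Then $s>1$, so $t/\eta\leq2t\log(1/t)$. The integer $k=\lfloor d/D_-\rfloor+1$ satisfies $k\leq d$ and $\lfloor d/k\rfloor\leq D_--1<(1-\theta)s$. By \eqref{eq:entF} and \eqref{eq:erm} with $\e=t$, a sample of size $O(n^{k-1}+\log n)$ achieves accuracy
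\[
3t+(1-\theta)^2s^2\vv(2t)\leq\eta\big(6t\log(1/t)+2(1-\theta)^2\vv(2t)\log(1/t)\big).
\]
By \eqref{eq:v}, this is at most $\eta$ when $\eta_0$ is small.

The lower bound in Theorem \ref{thm:boolean} is \eqref{eq:lowB}. For its upper bound, let $k=\lfloor Cdt^2/\eta^2\rfloor+1$ with $C$ large. If $k\leq d$, use \eqref{eq:entB} and \eqref{eq:erm} with $\e=t$. Otherwise use the bound $O(n^d)$.
\end{proof}

Inequality \eqref{eq:entB} is a short consequence of the rotation argument of Kindler and O'Donnell \cite{KO12}, and it comes from Fourier concentration on few sets. For bounded functions such concentration gives the wrong exponent (see Remark \ref{rem:fourier}). Instead, for $k\geq2$ we approximate $f$ by a combination of boundedly many top-degree parts of products of homogeneous polynomials of degree less than $k$.

The idea that a Gaussian polynomial is a function of a few nearly Gaussian polynomials goes back to the structure theorems of Kane \cite{Kan17} and of De and Servedio \cite{DS14}. As far as we know, their proofs give bounds of Ackermann type. We avoid constructing such a decomposition. A tensor lemma identifies the nearly Gaussian factors of a test function, and a linear stochastic differential equation gradually exchanges these factors for Brownian motions. The resulting constant in \eqref{eq:entF} is polynomial in $1/\e$, though still doubly exponential in $d\log d$. We make no claims about running time.

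\subsection*{Structure of the paper}
Section \ref{sec:lower} contains the proof of Theorem \ref{thm:lower}. In Section \ref{sec:rot} we pass to Gauss space, and prove \eqref{eq:entB} and the case $k=1$ of \eqref{eq:entF}. The case $k\geq2$ occupies Section \ref{sec:prod}.

\section{Random polynomials and query complexity}\label{sec:lower}

We use the following variant of the counting argument in \cite[Proposition~8]{EIS23}.

\begin{lemma}\label{lem:count}
Let $\mathbf f$ be a random function on $\{-1,1\}^n$ with values in a fixed finite set $\Lambda$, where $|\Lambda|\geq2$. Suppose that $\PP\{\mathbf f\in\ms{F}\}\geq\frac12$ and that $\PP\{\|\mathbf f-h\|_2^2\leq\eta\}\leq e^{-\beta}$ for every fixed function $h$. Then, for $\delta\leq\frac12$,
\[
\msf{Q}_a(\ms{F},\eta,\delta)\geq\frac{\beta-\log4}{\log|\Lambda|}.
\]
\end{lemma}

\begin{proof}
An algorithm that learns $\ms{F}$ with $Q$ queries succeeds on $\mathbf f$ with probability at least $\frac14$. Fix its internal randomness so that this remains true. Its output is now determined by the sequence of answers, so there are at most $|\Lambda|^Q$ possible outputs. Hence $\frac14\leq|\Lambda|^Qe^{-\beta}$.
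\end{proof}

For example, let $\mathbf f$ be a uniformly random coordinate function. A ball of radius less than $1/\sqrt2$ contains at most one of these. Thus $\msf{Q}_a(\ms{B}_{n,d}(t),\eta,\delta)\geq\log_2n-2$ for $\eta<\frac12$.

In what follows, $N=\binom nk$ and
\begin{equation}\label{eq:G}
G\eqdef\frac1{\sqrt N}\sum_{|S|=k}g_Sw_S,
\end{equation}
where the $g_S$ are independent standard Gaussians. For each fixed $x$, the variable $G(x)$ is standard Gaussian. Moreover, the map $(g_S)\mapsto G\in L_2$ is $N^{-1/2}$-Lipschitz.

\subsection{Chebyshev polynomials}

\begin{proof}[Proof of \eqref{eq:lowF}]
Let $R=\sqrt{2\log(16/t)}$, so that $\omega=D/R$, and let $T_D$ be the Chebyshev polynomial of degree $D$. Define
\begin{equation}\label{eq:psi}
\psi(y)\eqdef\begin{cases}T_D(y/R),&|y|\leq R,\\ \sign(y),&|y|>R.\end{cases}
\end{equation}
This function is odd, bounded by $1$ and $(D^2/R)$-Lipschitz. For $u\geq0$ we have $T_D(1+u/R)\leq e^{D\sqrt{2u/R}}$ and $2D\sqrt{2u/R}\leq Ru+2\omega^2$. Therefore
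\begin{equation}\label{eq:chebtail}
\E\big(T_D(g/R)-\psi(g)\big)^2\leq\sqrt{\frac2\pi}\int_0^\infty e^{2D\sqrt{2u/R}-(R+u)^2/2}\,du\leq e^{2\omega^2-R^2/2},
\end{equation}
which is at most $t/8$.

Next, let $\sigma^2=\E\psi(g)^2=\Var\psi(g)$. Since $D$ is odd, $|\psi(y)|=|\sin(D\arcsin(y/R))|$ for $|y|\leq R$. If $\omega|y|\leq1$, then $\omega|y|\leq D\arcsin(|y|/R)\leq\pi/2$, so $|\psi(y)|\geq\sin(\omega|y|)$. It follows that $\psi(y)^2\geq\omega^2y^2-\omega^4y^4$ for all $y\in\R$, whence
\[
\sigma^2\geq\omega^2(1-3\omega^2)\geq\omega^2/4.
\]

Put $\rho=\min\{\sqrt t/2,\e\sigma/4\}$, and obtain $\mathbf f$ by rounding $\psi(G)$ towards zero to a multiple of $\rho$. The set $\Lambda=\rho\mathbb Z\cap[-1,1]$ satisfies $\log3\leq\log|\Lambda|\leq C\log(2/(\e t))$. By \eqref{eq:chebtail}, Fubini's theorem and Markov's inequality, $\|\psi(G)-T_D(G/R)\|_2\leq\sqrt t/2$ with probability at least $\frac12$. On this event $\mathbf f$ is within $\sqrt t$ of a polynomial of degree at most $kD\leq d$, so $\mathbf f\in\ms{F}_{n,d}(t)$.

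Now fix $h$ and let $Z=\|\psi(G)-h\|_2$. This is a $\lambda$-Lipschitz function of $(g_S)$, where $\lambda=D\omega/\sqrt N$. We have $\E Z^2\geq\sigma^2$, and $\Var Z\leq\lambda^2$ by the Poincar\'e inequality, so $\E Z\geq\sigma-\lambda$. If $\|\mathbf f-h\|_2^2\leq\eta$, then
\[
Z\leq(1-\e/2)\sigma+\rho\leq\sigma-a\lambda,\qquad\text{where }a=\frac{\e\sqrt N}{8D}.
\]
By Gaussian concentration, this has probability at most $e^{-(a-1)_+^2/2}\leq e^{1/2-a^2/4}$. Lemma \ref{lem:count} with $\beta=a^2/4-1/2$ completes the proof.
\end{proof}

\subsection{Threshold functions}

\begin{proof}[Proof of \eqref{eq:lowB}]
Choose the integer $m\geq0$ with $4\eta\leq2^{-m}<8\eta$, and note that $m\leq d/2$. Define $G$ as in \eqref{eq:G}, but in the last $n-m$ variables, so that now $N=\binom{n-m}k\geq\binom{\lceil n/2\rceil}k$. Let $\mathbf f=\sign(G)$ on the subcube $K=\{x_1=\cdots=x_m=1\}$ and $\mathbf f=1$ elsewhere, with the convention $\sign(0)=1$.

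Put $D=\lfloor d/(2k)\rfloor$. If $c\leq\frac12$, then $D\geq d/(4k)\geq\eta^2/(4ct^2)$. The Hermite weights of the sign function are the Taylor coefficients of $\frac2\pi\arcsin$, and the $j$-th one is $O(j^{-3/2})$. Hence some polynomial $P$ of degree at most $D$ satisfies $\E(\sign(g)-P(g))^2\leq C/\sqrt D$. The function $1+\mathbf 1_K(P(G)-1)$ has degree at most $m+kD\leq d$. Its expected squared distance from $\mathbf f$ is at most $8C\eta/\sqrt D\leq16C\sqrt c\,t$. For small $c$ this is at most $t/2$, so $\PP\{\mathbf f\in\ms{B}_{n,d}(t)\}\geq\frac12$.

Fix $h$. Let $\chi(y)=\min\{1,y_+\}$, and let $Z$ be the average over $K$ of $\chi(-G\sign(h))$. Then $\|\mathbf f-h\|_2^2\geq2^{-m}Z\geq4\eta Z$. The variable $Z$ is an $N^{-1/2}$-Lipschitz function of $(g_S)$ with mean $\E\chi(g)>0.3$. Therefore $\PP\{Z\leq\frac14\}\leq e^{-N/800}$, and Lemma \ref{lem:count} applies with $|\Lambda|=2$.
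\end{proof}

\section{Rotations and juntas}\label{sec:rot}

We identify a function on the hypercube with its multilinear extension. Inner products of multilinear polynomials are the same under the uniform measure and under the standard Gaussian measure. For $J\subseteq[n]$ and $z\in\{-1,1\}^J$, we write $p_z$ for the polynomial obtained from $p$ by setting the variables in $J$ equal to $z$. The first lemma is a routine use of the invariance principle of Mossel, O'Donnell and Oleszkiewicz \cite{MOO10}.

\begin{lemma}\label{lem:inv}
Let $K$ be $[-1,1]$ or $\{-1,1\}$, let $f:\{-1,1\}^n\to K$ satisfy \eqref{eq:tail}, and put $p=\sum_{|S|\leq d}\hat f(S)w_S$. For every $\xi\in(0,1)$ there is a set $J$ with $|J|\leq2^{Cd}\xi^{-4}$ such that the numbers
\[
t_z\eqdef\E\dist(p_z(\mathbf g),K)^2,
\]
where $\mathbf g$ is a standard Gaussian vector, satisfy $\E_zt_z\leq t+\xi$.
\end{lemma}

\begin{proof}
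Write $\Inf_i(q)=\sum_{S\ni i}\hat q(S)^2$. We use the invariance principle in the form given in \cite[\S11.6]{OD14}. It states that for multilinear $q$ of degree at most $d$ and $\chi\in C^4(\R)$, the uniform and Gaussian expectations of $\chi(q)$ differ by at most $\frac1{12}9^d\|\chi^{(4)}\|_\infty\sum_i\Inf_i(q)^2$.

Let $\lambda=\xi/5$, $\tau=\lambda^4/(81^dd)$ and $J=\{i:\Inf_i(p)>\tau\}$. Since $\sum_i\Inf_i(p)\leq d$, we have $|J|\leq d/\tau$. By Jensen's inequality and hypercontractivity,
\[
\E_z\sum_{i\notin J}\Inf_i(p_z)^2\leq9^d\sum_{i\notin J}\Inf_i(p)^2\leq9^dd\tau.
\]
The function $\chi_0(y)=\dist(y,K)^2-y^2=\min_{a\in K}(a^2-2ay)$ is $2$-Lipschitz. Its smoothing $\chi(y)=\E\chi_0(y+\lambda g)$ satisfies $|\chi-\chi_0|\leq2\lambda$ and $|\chi^{(4)}|\leq5\lambda^{-3}$. The second moments of $p_z$ under the two measures agree, and $\dist(p,K)\leq|p-f|$ on the hypercube. Therefore $\E_zt_z\leq t+4\lambda+81^dd\tau\lambda^{-3}=t+\xi$.
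\end{proof}

In the next two lemmas, $x,y$ are independent standard Gaussian vectors and $x_\theta=x\cos\theta+y\sin\theta$. Each $x_\theta$ is again standard Gaussian. The idea of applying Bernstein's inequality along this circle appears in \cite{EI20}. We apply it to the function $\varphi$.

\begin{lemma}\label{lem:bern}
Every polynomial $P$ of degree at most $D$ on Gauss space satisfies
\[
\Var P\leq D^2\,\vv\big(\E\varphi(P)\big).
\]
\end{lemma}

\begin{proof}
The interpolation formula of M.~Riesz \cite[Chapter~X]{Zyg59} provides angles $\theta_r$ and real weights $\lambda_r$, with $\sum_r|\lambda_r|=1$, such that $T'(0)=D\sum_r\lambda_rT(\theta_r)$ for all trigonometric polynomials $T$ of degree at most $D$. Take $T(\theta)=P(x_\theta)$, for which $T'(0)=\langle\nabla P(x),y\rangle$. As $\varphi$ is even and convex,
\[
\E\Psi\big(|\nabla P(x)|^2/D^2\big)=\E\varphi\big(\langle\nabla P(x),y\rangle/D\big)\leq\sum_r|\lambda_r|\,\E\varphi(P(x_{\theta_r}))=\E\varphi(P).
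\]
The claim follows from the convexity of $\Psi$ and the Poincar\'e inequality $\Var P\leq\E|\nabla P|^2$.
\end{proof}

The Boolean counterpart is obtained by the method of \cite{KO12}, where the case $k=1$ is proved.

\begin{lemma}\label{lem:ko}
Let $\Phi$ be a $\{-1,1\}$-valued function on Gauss space, and let $\mu_j$ be the squared norm of its Hermite component of degree $j$. If $\sum_{j>d}\mu_j\leq t$, then $\sum_{j\geq k}\mu_j\leq54\,t\sqrt{d/k}$ for $1\leq k\leq d$.
\end{lemma}

\begin{proof}
Put $\rho(\theta)=\sum_j\mu_j(1-\cos^j\theta)=2\PP\{\Phi(x)\neq\Phi(x_\theta)\}$. Rotation invariance and a union bound give $\rho(\ell\theta)\leq\ell\rho(\theta)$ for $\ell\in\N$. Fix $\theta=1/(2\sqrt d)$, and let $\rho_0$ be the contribution of the degrees $j\leq d$ to $\rho(\theta)$. For these degrees,
\[
1-\cos^j(2\theta)\geq1-e^{-2j\theta^2}\geq\tfrac32j\theta^2\geq3(1-\cos^j\theta).
\]
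Thus $3\rho_0\leq\rho(2\theta)\leq2\rho(\theta)\leq2\rho_0+2t$, and so $\rho(\theta)\leq3t$. For $\ell=\lceil\sqrt{d/k}\,\rceil$ we have $\frac1{2\sqrt k}\leq\ell\theta\leq1$. Hence $1-\cos^j(\ell\theta)\geq1-e^{-1/8}\geq\frac19$ whenever $j\geq k$, which gives $\sum_{j\geq k}\mu_j\leq9\rho(\ell\theta)\leq27\ell t$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:entB}, and of \eqref{eq:entF} for $k=1$]
Let $\ms{S}(J)=\{S:|S|\leq d,\ |S\setminus J|<k\}$. Suppose that for every $f$ in a class $\ms{F}$ of $[-1,1]$-valued functions there is a set $J$ with $|J|\leq M$ and $\sum_{S\notin\ms{S}(J)}\hat f(S)^2\leq\eta$. For each such $J$, take a $\sqrt\e$-net in the unit ball of the span of $\{w_S\}_{S\in\ms{S}(J)}$. This shows that
\begin{equation}\label{eq:cover}
\msf{H}(\ms{F},\eta+\e)\leq M\log(n+1)+(M+1)^d(n+1)^{k-1}\log(3/\sqrt\e).
\end{equation}
Observe also that $\sum_{|S\setminus J|\geq k}\hat p(S)^2$ is the average over $z$ of the weight of $p_z$ on degrees at least $k$.

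Let $f\in\ms{F}_{n,d}(t)$ and $k=1$. Lemma \ref{lem:inv} with $\xi=\e$, Lemma \ref{lem:bern} and the concavity of $\vv$ give
\begin{equation}\label{eq:junta}
\sum_{S\notin\ms{S}(J)}\hat f(S)^2\leq t+\E_z\Var p_z\leq t+d^2\vv(t+\e),\qquad|J|\leq2^{Cd}\e^{-4}.
\end{equation}
Now let $f\in\ms{B}_{n,d}(t)$ and $1\leq k\leq d$, and use Lemma \ref{lem:inv} with $\xi=t$. On Gauss space, $\Phi=\sign(p_z)$ satisfies $\|\Phi-p_z\|_2^2=t_z$. By Lemma \ref{lem:ko}, the weight of $p_z$ on degrees at least $k$ is at most $2t_z+108\,t_z\sqrt{d/k}$. Averaging gives $\sum_{S\notin\ms{S}(J)}\hat f(S)^2\leq Ct\sqrt{d/k}$. In both cases we conclude by \eqref{eq:cover}, taking $\e=t$ in the second.
\end{proof}

\begin{remark}\label{rem:fourier}
Theorem \ref{thm:bounded} cannot be deduced from concentration of the spectrum on few sets, as in \cite[Theorem~2]{EIS23}. Fix a large number $\omega$, let $d$ be odd and much larger, and define $\psi$ by \eqref{eq:psi} with $D=d$ and $R=d/\omega$. By \eqref{eq:chebtail} and the central limit theorem, $f=\psi(n^{-1/2}\sum_ix_i)$ lies in $\ms{F}_{n,d}(t)$ for $t=2e^{2\omega^2-R^2/2}$ and large $n$. As $n\to\infty$, its level weights converge to the Hermite weights of $\psi$. As $d\to\infty$, these converge to the weights of $\sin(\omega y)$, which are $e^{-\omega^2}\omega^{2j}/j!$ for odd $j$. Since $f$ is symmetric, a family carrying all but $\frac14$ of Fourier weight must contain $\Omega(n^{\omega^2/2})$ sets. By contrast, the exponent in Theorem \ref{thm:bounded} is $O(\omega/\sqrt\eta)$.
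\end{remark}

\section{Products of low-degree polynomials}\label{sec:prod}

Fix $2\leq k\leq d$ and put $D=\lfloor d/k\rfloor$. We argue by duality. Consider a polynomial $q$ of norm one which is almost orthogonal to all products of polynomials of degree less than $k$. We shall show that its correlation with any $f\in\ms{F}_{n,d}(t)$ is at most about $D\sqrt{\vv(t)}$.

\subsection{Tensors}

For a finite set $B$ of positions, let $\TT_B$ be the Euclidean space of real arrays indexed by $[n]^B$. We call these tensors of order $|B|$. If $A\subseteq B$, $y\in\TT_A$ and $Y\in\TT_B$, then $y\cdot Y\in\TT_{B\setminus A}$ denotes their contraction along $A$. For a finite family $u=(u_l)$ in $\TT_B$, put
\[
\|u\|_A\eqdef\max_{y\in\TT_A,\ \|y\|=1}\Big(\sum_l\|y\cdot u_l\|^2\Big)^{1/2}.
\]
This is the operator norm of the matrix whose columns are indexed by the positions in $A$, and whose rows are indexed by $l$ together with the remaining positions. We use the same notation for a single tensor. The family $u$ is \emph{$\kappa$-regular} if $\|u\|_B\leq1$ and $\|u\|_A\leq\kappa$ for all $\emptyset\neq A\subsetneq B$.

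A tensor is \emph{split} if, along some partition of its positions, it is a tensor product of factors of order less than $k$. Scalars count as split. Let $\|Y\|_*$ be the maximum of $\langle Y,y\rangle$ over split tensors $y$ of norm one. Thus $\|Y\|_*=\|Y\|$ when $Y$ has order less than $k$. Moreover,
\begin{equation}\label{eq:star}
\|y\cdot Y\|_*\leq\|y\|\,\|Y\|_*\quad\text{if $y$ has order less than $k$},\qquad\qquad\|y\otimes Y\|_*\leq\|y\|\,\|Y\|_*\quad\text{for all $y$}.
\end{equation}
The first inequality is immediate. For the second, let $y'$ be a split tensor. Fixing its indices at the positions of $y$ to a value $\bi$ leaves a split tensor $y'_{\bi}$. Hence $\langle y\otimes Y,y'\rangle\leq\sum_{\bi}|y(\bi)|\,\|Y\|_*\|y'_{\bi}\|\leq\|y\|\,\|Y\|_*\|y'\|$.

A \emph{$\kappa$-block} in $\TT_{[j]}$ is a tensor $\sum_lu_l\otimes c_l$, where $(u_l)$ is an orthonormal $\kappa$-regular family in $\TT_B$ for some $B\subseteq[j]$ with $|B|\geq k$, and $c_l\in\TT_{[j]\setminus B}$. We say that $Y$ has \emph{cost at most $\xi$} if it is a finite sum of $\kappa_\alpha$-blocks $Y_\alpha$, with $\kappa_\alpha>0$ and
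\[
\sum_\alpha\sqrt{\kappa_\alpha}\,\|Y_\alpha\|\leq\xi.
\]
Cost is subadditive, and it does not increase under tensoring with a tensor of norm one. Every tensor $Y$ of order at least $k$ is a $1$-block, so it has cost at most $\|Y\|$.

\begin{lemma}\label{lem:tensor}
Let $k\leq j\leq d$ and $0<\xi\leq2^{-d-3}$. If $Y\in\TT_{[j]}$ satisfies $\|Y\|\leq1$ and $\|Y\|_*\leq\xi^{(30d)^j}$, then $Y$ has cost at most $\xi$.
\end{lemma}

\begin{proof}
We use induction on $j$. Let $\kappa=\xi^4$ and $\sigma_b=\kappa^{j+1-b}$. We process the nonempty sets $B\subseteq[j]$ once each, in order of nondecreasing size, and keep a remainder $Z$ which initially equals $Y$. To process $B$, take the singular value decomposition of $Z$ with respect to $B$ and $[j]\setminus B$. Let
\[
Y_B=\sum_lu_l\otimes c_l,\qquad c_l=u_l\cdot Z,
\]
be the part with singular values greater than $\sigma_{|B|}$, and replace $Z$ by $Z-Y_B$. The $u_l$ are orthonormal, and the norm of the remainder never increases. Hence $\|Y_B\|\leq1$, and $Y_B$ has at most $\sigma_1^{-2}=\xi^{-8j}$ terms.

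\smallskip
\noindent\emph{Claim.} At all times after a set $A$ has been processed, $\|Z\|_A\leq2\sigma_{|A|}$. Moreover, each family $(u_l)$ is $2\kappa$-regular.

\smallskip
\noindent\emph{Proof.} Assume that the first assertion holds just before $B$ is processed. Each $u_l$ is the contraction of $Z$ with a member of an orthonormal family in $\TT_{[j]\setminus B}$, divided by a number greater than $\sigma_{|B|}$. By Bessel's inequality,
\[
\|u\|_A\leq\|Z\|_A/\sigma_{|B|}\leq2\kappa\qquad\text{for }\emptyset\neq A\subsetneq B.
\]
This proves the second assertion for $B$. By construction, $\|Z-Y_B\|_B\leq\sigma_{|B|}$.

Now let $A$ be a set processed earlier, so that $B\not\subseteq A$. We can obtain $Z-Y_B$ from $Z$ by an orthogonal projection acting on the positions in $B$, and also by one acting on the positions outside $B$. Therefore $\|Z-Y_B\|_A\leq\|Z\|_A$ if $A\cap B=\emptyset$ or $A\subseteq B$.

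In the remaining case, the sets $A\cap B$, $A\setminus B$ and $B\setminus A$ are all nonempty. Take $y\in\TT_A$ of norm one, with slices $y_{\bi}\in\TT_{A\setminus B}$ indexed by $\bi\in[n]^{A\cap B}$. For $\bb\in[n]^{B\setminus A}$, the corresponding slice of $y\cdot Y_B$ is $\sum_{l,\bi}u_l(\bb,\bi)\,(y_{\bi}\cdot c_l)$. Using Bessel's inequality again,
\[
\|y\cdot Y_B\|^2\leq\|u\|_{B\setminus A}^2\sum_{l,\bi}\|y_{\bi}\cdot c_l\|^2\leq\|u\|_{B\setminus A}^2\sum_{\bi}\|y_{\bi}\cdot Z\|^2\leq\|u\|_{B\setminus A}^2\|Z\|_{A\setminus B}^2.
\]
Thus $\|Z\|_A$ increases by at most $2\kappa\cdot2\sigma_{|A|-1}=4\kappa^2\sigma_{|A|}$ in this step. There are fewer than $2^j$ steps and $2^{j+2}\kappa^2\leq1$, so the first assertion persists. \hfill$\Box$

\smallskip
We have written $Y$ as a sum of $2^j$ tensors, namely the $Y_B$ and the final remainder. Since $2^{j+1}\xi^2\leq\xi$, it suffices to show that each has cost at most $2\xi^2$. The final remainder has norm at most $\sigma_j=\xi^4$. If $|B|\geq k$, then $Y_B$ is a $2\kappa$-block, of cost at most $\sqrt{2\kappa}\leq2\xi^2$.

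The sets with $|B|<k$ are processed first. By \eqref{eq:star}, at each of these steps $\|c_l\|_*\leq\|Z\|_*$, and $\|Z\|_*$ grows by a factor of at most $1+\xi^{-8j}\leq\xi^{-9j}$. With $\xi_1=\xi^{10d}$, we get
\[
\|c_l\|_*\leq\xi^{(30d)^j-9j2^j}\leq\xi_1^{(30d)^{j-1}}.
\]
If $c_l$ has order less than $k$, then $\|u_l\otimes c_l\|=\|c_l\|_*\leq\xi_1$. This is the only possibility in the base case $j=k$. Otherwise, the induction hypothesis shows that $c_l$ has cost at most $\xi_1$. In both cases $u_l\otimes c_l$ has cost at most $\xi_1$, so $Y_B$ has cost at most $\xi^{-8j}\xi_1\leq\xi^2$.
\end{proof}

\subsection{A diffusion on the space of polynomials}

In this subsection, norms and inner products refer to the standard Gaussian measure on $\R^n$. Let $\ms{P}_d$ be the space of all polynomials of degree at most $d$, not necessarily multilinear. The adjoint of the partial derivative $\partial_i$ is $\partial_i^*=x_i-\partial_i$. For $\bi\in[n]^j$, we write $\partial_{\bi}$ and $\partial^*_{\bi}$ for the corresponding products, and $H_{\bi}=\partial_{\bi}^*1$ for the Hermite polynomials. We need two standard facts:
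\begin{equation}\label{eq:hermite}
\sum_{\bi\in[n]^j}\|\partial_{\bi}F\|_2^2\leq(\deg F)^j\|F\|_2^2,\qquad\qquad H_{\bi}F=\sum_{A\subseteq[j]}\partial^*_{\bi|_A}\partial_{\bi|_{[j]\setminus A}}F.
\end{equation}
The first is read off from the Hermite expansion. The second follows by induction from the identity $(\partial_i^*H)F=\partial_i^*(HF)+H\partial_iF$.

The next lemma says that the differential operators attached to a regular family nearly obey the chain rule. It is an operator form of the principle behind the fourth moment theorem \cite{NP05,NP12}, that tensors with small contractions define nearly Gaussian polynomials.

\begin{lemma}\label{lem:chain}
Let $(u_l)$ be a $\kappa$-regular family of order $j$, where $k\leq j\leq d$, and put $L_l=\sum_{\bi}u_l(\bi)\partial_{\bi}$. Let $\phi$ be a smooth function with $\phi'(0)=0$ and $|\phi''|\leq2$. Then, for every $F\in\ms{P}_d$,
\[
\Big|\sum_l\E\big[\phi''(F)(L_lF)^2-\phi'(F)L_l^*L_lF\big]\Big|\leq4(3d)^d\kappa\|F\|_2^2.
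\]
\end{lemma}

\begin{proof}
Averaging over permutations of the positions does not change $L_l$ and preserves $\kappa$-regularity. We may thus assume that the $u_l$ are symmetric. Consider the first-order operators
\[
V_l=\sum_{\bi\in[n]^{j-1}}\sum_{i\in[n]}u_l(\bi,i)H_{\bi}\,\partial_i.
\]
By \eqref{eq:hermite}, on polynomials we have $V_l=L_l+R_l$, where
\[
R_l=\sum_{r=1}^{j-1}\binom{j-1}r\sum_{\ba\in[n]^r}\sum_{\bb\in[n]^{j-r}}u_l(\ba,\bb)\,\partial_{\ba}^*\partial_{\bb}.
\]
For each $r$, the matrix $(u_l(\ba,\bb))$ with rows $(l,\ba)$ and columns $\bb$ has operator norm at most $\kappa$. Hence, for polynomials $P$ and $G_l$ of degree at most $2d$,
\begin{align*}
\Big|\sum_l\langle R_lP,G_l\rangle\Big|&\leq\kappa\sum_{r=1}^{j-1}\binom{j-1}r\Big(\sum_{\bb}\|\partial_{\bb}P\|_2^2\Big)^{1/2}\Big(\sum_{l,\ba}\|\partial_{\ba}G_l\|_2^2\Big)^{1/2}\\
&\leq(8d)^{d/2}\kappa\,\|P\|_2\Big(\sum_l\|G_l\|_2^2\Big)^{1/2}.
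\end{align*}
Also $\sum_l\|L_lF\|_2^2\leq d^d\|F\|_2^2$, because $\|u\|_{[j]}\leq1$. We apply the last display first with $P=F$ and $G_l=R_lF$, and then with $P=\sum_lR_l^*L_lF$ and $G_l=L_lF$. This yields
\begin{equation}\label{eq:R}
\Big(\sum_l\|R_lF\|_2^2\Big)^{1/2}\leq(8d)^{d/2}\kappa\|F\|_2,\qquad\Big\|\sum_lR_l^*L_lF\Big\|_2\leq(3d)^d\kappa\|F\|_2.
\end{equation}
As $V_l$ has order one, integration by parts gives $\E[\phi'(F)V_l^*L_lF]=\E[\phi''(F)(V_lF)(L_lF)]$. The sum in the statement therefore equals
\[
\E\Big[\phi'(F)\sum_lR_l^*L_lF\Big]-\sum_l\E\big[\phi''(F)(R_lF)(L_lF)\big].
\]
We conclude by Cauchy--Schwarz and \eqref{eq:R}, using $|\phi'(F)|\leq2|F|$ and $|\phi''|\leq2$.
\end{proof}

For a tensor $Y$ of order $j$, let $I(Y)=(j!)^{-1/2}\sum_{\bi}Y(\bi)H_{\bi}$. Then $\|I(Y)\|_2\leq\|Y\|$, and tensors of different orders have orthogonal images. If $Y,Y'$ have the same order and one of them is symmetric, then $\langle I(Y),I(Y')\rangle=\langle Y,Y'\rangle$. Each $q\in\ms{P}_d$ has a unique expansion $q=\sum_{j=0}^dI(Y_j)$ with $Y_j$ symmetric of order $j$. We set $\|q\|_*=\max_j\|Y_j\|_*$.

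\begin{proposition}\label{prop:gauss}
Let $\zeta\in(0,1)$, $\xi=\zeta^2(4d)^{-d-1}$ and $\gamma=\xi^{(30d)^d}$. If $p,q\in\ms{P}_d$ satisfy $\|q\|_2\leq1$ and $\|q\|_*\leq\gamma$, then
\[
\langle p,q\rangle\leq D\sqrt{\vv\big(\E\varphi(p)+\zeta\|p\|_2^2\big)}\,\|q\|_2+\zeta\|p\|_2.
\]
\end{proposition}

\begin{proof}
The Hermite components of $q$ of degree less than $k$ sum to a polynomial $q_0$ with $\|q_0\|_2\leq\sqrt d\,\gamma$. To the other components we apply Lemma \ref{lem:tensor}. If $u$ has order $b$ and $c$ has order $j-b$, then $I(u\otimes c)=\sqrt{(j-b)!/j!}\,\sum_{\bi}u(\bi)\partial^*_{\bi}I(c)$. We thus obtain a finite representation
\begin{equation}\label{eq:rep}
q=q_0+\sum_\alpha\sum_lL_{\alpha,l}^*G_{\alpha,l},\qquad\sum_l\|G_{\alpha,l}\|_2^2\leq m_\alpha^2,\qquad\sum_\alpha\sqrt{\kappa_\alpha}\,m_\alpha\leq d\xi,
\end{equation}
with $m_\alpha>0$. For each $\alpha$, the operators $(L_{\alpha,l})_l$ come from a $\kappa_\alpha$-regular family of order between $k$ and $d$. Put
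\[
\lambda_\alpha=\frac{m_\alpha}{\sqrt{\kappa_\alpha}},\qquad\mathcal N=\sum_{\alpha,l}\lambda_\alpha L_{\alpha,l}^*L_{\alpha,l},\qquad h=e^{-\mathcal N/2}p.
\]
The operator $\mathcal N$ is positive semidefinite on $\ms{P}_d$ and does not increase degrees.

\smallskip
\noindent\emph{Claim 1.} $|\langle h,q\rangle|\leq\zeta\|p\|_2$.

\smallskip
\noindent\emph{Proof.} Since $ae^{-a}\leq1$ for $a\geq0$, we have $\sum_{\alpha,l}\lambda_\alpha\|L_{\alpha,l}h\|_2^2=\langle h,\mathcal Nh\rangle\leq\|p\|_2^2$. By \eqref{eq:rep} and Cauchy--Schwarz,
\[
|\langle h,q\rangle|\leq\|p\|_2\|q_0\|_2+\|p\|_2\Big(\sum_\alpha\frac{m_\alpha^2}{\lambda_\alpha}\Big)^{1/2}\leq\big(\sqrt d\,\gamma+\sqrt{d\xi}\big)\|p\|_2,
\]
and the factor in parentheses is at most $\zeta$. \hfill$\Box$

\smallskip
\noindent\emph{Claim 2.} $\|p-h\|_2^2\leq D^2\vv\big(\E\varphi(p)+\zeta\|p\|_2^2\big)$.

\smallskip
\noindent\emph{Proof.} Let $W^{\alpha,l}$ be independent Brownian motions. In the finite-dimensional space $\ms{P}_d$, consider the linear equation
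\[
dF_s=-\tfrac12\mathcal NF_s\,ds+\sum_{\alpha,l}\sqrt{\lambda_\alpha}\,L_{\alpha,l}F_s\,dW^{\alpha,l}_s,\qquad F_0=p.
\]
Its solution has moments of all orders, and $\E_WF_1=h$. It\^o's formula gives $\E_W\|F_s\|_2^2=\|p\|_2^2$. For $\phi$ as in Lemma \ref{lem:chain}, it also gives
\[
\frac d{ds}\E_W\E_x\phi(F_s)=\frac12\sum_{\alpha,l}\lambda_\alpha\E_W\E_x\big[\phi''(F_s)(L_{\alpha,l}F_s)^2-\phi'(F_s)L_{\alpha,l}^*L_{\alpha,l}F_s\big].
\]
By that lemma and \eqref{eq:rep}, the right-hand side is at most $2(3d)^d\|p\|_2^2\sum_\alpha\lambda_\alpha\kappa_\alpha\leq\zeta\|p\|_2^2$. The Gaussian smoothings of $\varphi$ are admissible choices of $\phi$ and converge uniformly to $\varphi$. Hence
\begin{equation}\label{eq:law}
\E_x\E_W\varphi(F_1(x))\leq\E\varphi(p)+\zeta\|p\|_2^2.
\end{equation}

Next, iterate the identity
\[
F_s=e^{-s\mathcal N/2}p+\sum_{\alpha,l}\sqrt{\lambda_\alpha}\int_0^se^{-(s-r)\mathcal N/2}L_{\alpha,l}F_r\,dW^{\alpha,l}_r.
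\]
Each $L_{\alpha,l}$ lowers degrees by at least $k$, and $(D+1)k>d$. All terms containing $D+1$ of these operators therefore vanish. So, for fixed $x$, the variable $F_1(x)$ is a sum of iterated It\^o integrals of order at most $D$ with deterministic integrands. In particular, it is an $L_2$-limit of polynomials of degree at most $D$ in independent standard Gaussians. Both sides of Lemma \ref{lem:bern} are continuous under such limits, so the lemma applies to $F_1(x)$. By the concavity of $\vv$,
\[
\|p\|_2^2-\|h\|_2^2=\E_x\Var_WF_1(x)\leq D^2\vv\big(\E_x\E_W\varphi(F_1(x))\big).
\]
Finally, the eigenvalues $a$ of $e^{-\mathcal N/2}$ lie in $[0,1]$, where $(1-a)^2\leq1-a^2$. Thus $\|p-h\|_2^2\leq\|p\|_2^2-\|h\|_2^2$, and the claim follows from \eqref{eq:law}. \hfill$\Box$

\smallskip
Writing $\langle p,q\rangle=\langle p-h,q\rangle+\langle h,q\rangle$ completes the proof.
\end{proof}

\subsection{Back to the hypercube}

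We convert Proposition \ref{prop:gauss} into an approximation by a separation argument, in the manner of \cite{Gow10}. We then discretize by Maurey's sampling method \c{}\cite{Pis81}.

\begin{proof}[Proof of \eqref{eq:entF} for $k\geq2$]
Let $\ms{M}\subseteq\ms{P}_d$ be the subspace of multilinear polynomials, and let $\pi$ be the orthogonal projection onto $\ms{M}$. Consider the set
\[
\ms{A}\eqdef\big\{\pi I(y):\ y\text{ is a split tensor of order at most $d$ and norm one}\big\}.
\]
It is a symmetric compact subset of the unit ball of $\ms{M}$, and $\|q\|_*=\max_{a\in\ms{A}}\langle q,a\rangle$ for $q\in\ms{M}$. On the hypercube, each element of $\ms{A}$ is a multiple of the top-degree part of a product of homogeneous polynomials of degree less than $k$.

Fix $f\in\ms{F}_{n,d}(t)$, and take $p$, $J$ and $t_z$ from Lemma \ref{lem:inv} with parameter $\e/2$. There is a number $M=(2/\e)^{Cd^2}$, independent of $f$, with $\sqrt{d!}\,(|J|+1)^d\leq M$. Let $\gamma$ be given by Proposition \ref{prop:gauss} for $\zeta=\e/(12M)$, so that $\gamma^{-1}\leq(2/\e)^{(Cd)^d}$. Put $b=\min\{1,D\sqrt{\vv(t+\e)}\}$.

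\smallskip
\noindent\emph{Claim.} Every $q\in\ms{M}$ satisfies $\langle p,q\rangle\leq(b+\frac\e{12})\|q\|_2+\gamma^{-1}\|q\|_*$.

\smallskip
\noindent\emph{Proof.} Normalize $\|q\|_2=1$. As $\|p\|_2\leq1$, we may assume that $b<1$ and $\|q\|_*\leq\gamma$. Write $q_z=\sum_{S}w_S(z)q_S$, where $S$ ranges over the subsets of $J$ of size at most $d$ and $q_S=\sum_{T\cap J=\emptyset}\hat q(S\cup T)w_T$. The tensors of $q_S$ arise from those of $q$ in three steps: contract with the basis vectors indexed by $S$, restrict the remaining indices to $[n]\setminus J$, and multiply by a factor of at most $\sqrt{d!}$. Since $k\geq2$, \eqref{eq:star} gives $\|q_S\|_*\leq\sqrt{d!}\,\gamma$. It follows that $\|q_z\|_*\leq M\gamma$, and clearly $\|q_z\|_2\leq M$.

Proposition \ref{prop:gauss}, applied to $p_z$ and $q_z/M$, now yields
\[
\langle p_z,q_z\rangle\leq D\sqrt{\vv(t_z+\zeta\|p_z\|_2^2)}\,\|q_z\|_2+\frac\e{12}\|p_z\|_2.
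\]
We average over $z$, using $\E_z\|q_z\|_2^2=1$, $\E_z\|p_z\|_2^2\leq1$ and $\E_zt_z\leq t+\e/2$. By Cauchy--Schwarz and the concavity of $\vv$, we obtain $\langle p,q\rangle\leq D\sqrt{\vv(t+\e)}+\frac\e{12}$. \hfill$\Box$

\smallskip
The right-hand side of the claim is the support function of the sum of $\gamma^{-1}\mathrm{conv}(\ms{A})$ and the ball of radius $b+\frac\e{12}$ in $\ms{M}$. Hence $p$ is within $b+\frac\e{12}$ of a point $\gamma^{-1}\E\mathbf a$, where $\mathbf a$ is a random element of $\ms{A}$. An average of $m$ independent copies of $\mathbf a$ has mean squared distance at most $1/m$ from $\E\mathbf a$. Taking $m=\lceil(12/(\e\gamma))^2\rceil$, we find $a_1,\ldots,a_m\in\ms{A}$ with
\[
\Big\|p-\frac1{\gamma m}\sum_{i=1}^ma_i\Big\|_2\leq b+\frac\e6.
\]

An element of $\ms{A}$ is specified by a sign, one of at most $2^d$ lists of orders, and at most $d$ unit vectors in spaces of dimension at most $n^{k-1}$. It is a $1$-Lipschitz function of each of these vectors. Therefore $\ms{A}$ has an $\frac{\e\gamma}{12}$-net $\ms{A}_0$ with
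\[
\log|\ms{A}_0|\leq Cd\,n^{k-1}\log\frac{Cd}{\e\gamma}.
\]
Replacing each $a_i$ by a nearest point of $\ms{A}_0$ produces a polynomial $h\in\ms{M}$ with $\|p-h\|_2\leq b+\frac\e4$. It belongs to a list of at most $|\ms{A}_0|^m$ polynomials which does not depend on $f$. Since $f-p$ is orthogonal to $\ms{M}$ on the hypercube,
\[
\|f-h\|_2^2\leq t+\Big(b+\frac\e4\Big)^2\leq t+D^2\vv(t+\e)+\e.
\]
Finally, $m\log|\ms{A}_0|\leq(2/\e)^{(Cd)^d}n^{k-1}$, which proves \eqref{eq:entF}.
\end{proof}

\end{document}
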